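# Exact Client Recovery in FedSCM: A Short Proof via Single-Client Entropies

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Sarafraz, Najafi and Rabiee (2026) on Federated Sparse Consensus Matching (FedSCM). It states that, under a Dirichlet noise model, minimizing the entropy of a capped mixture of $K$ client models recovers the $k^*$ relevant clients exactly, with high probability. We give a self-contained proof of about one page. A single application of Jensen's inequality shows that the uniform weighting of the relevant clients beats every other feasible weighting, provided each irrelevant client has large entropy on its own. The original sparsity theorem, its rank hypothesis, and the union bound over subsets of clients are no longer needed. The argument also removes the linear term from the sample complexity, leaving $O(\log K)$, and relaxes the separation condition from order $1/k^{*2}$ to order $1/k^*$.

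## 1 Introduction

In federated domain adaptation, a server builds a classifier for its own unlabeled data from models that clients have trained elsewhere. When most of those models are unsuited to the target, the server must first find the few useful ones, and it has only their predictions to go on.

Sarafraz et al. (2026) introduced FedSCM for this task. The method mixes the client predictions, caps the weight of each client, and minimizes the average entropy of the mixture. Their main result (their Theorem 7) says that the support of the minimizer is exactly the set of relevant clients. Since the program minimizes a concave function, first-order conditions do not certify a global minimum. Their proof therefore locates the minimizers at vertices of the feasible polytope and then excludes the wrong vertices by a bound that is uniform over subsets of clients.

**Our Problem:** We seek a direct proof of the whole theorem: exact recovery, the sample complexity, and the claim that the cap can be determined without knowing the number of relevant clients.

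### 1.1 Our Contribution

Our starting point is that the objective is concave and nonnegative on the entire simplex, including the single-client weightings that the cap forbids. Suppose the cap is $1/k^*$ and a feasible weighting gives total mass $\rho$ to irrelevant clients. Then it dominates $1-k^*\rho$ times the uniform weighting of the relevant clients, coordinate by coordinate. Jensen's inequality turns this observation into a comparison of objective values.

**A Shorter Proof:** Besides this comparison, we use only one upper bound on the entropy of a mixture and one application of Markov's inequality per client. No result of Sarafraz et al. (2026) is invoked.

**Stronger Guarantees:** The minimizer is unique, and the requirement $n\ge K/C$ on the sample size $n$, where $C$ is the number of classes, disappears. The separation condition improves by a factor of $k^*$, and the constants are elementary functions of the parameters.

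**A Necessary Clarification:** The original proof takes two error parameters $b$ and $\delta$ to be small, although the printed statement does not say so. We allow $b+\delta$ up to any fixed constant below $1$, and we show that the statement is false without such a cutoff.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the theorem, Section 5 concludes, and Appendix A contains the proof.

## 2 Background

### 2.1 Entropy-Based Weighting of Source Models

Ahmed et al. (2021) learn weights for source models from a loss that includes the entropy of the combined prediction. Huang et al. (2024) learn aggregation weights by entropy minimization in order to suppress Byzantine clients. Abedi et al. (2025) score each client by its average prediction entropy on the target data, which is the statistic we use to determine the cap. These works aim at good aggregate predictions rather than exact support recovery.

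### 2.2 The Original Recovery Proof

The estimator, the noise model, and the theorem are due to Sarafraz et al. (2026). To our knowledge, theirs is the only earlier proof. It has three components:

- A sparsity theorem, proved under a full-rank hypothesis through a Hessian computation and a description of extreme points (their Theorem 3 and Lemmas 12–15).
- An upper bound for relevant clients, which passes from entropy to the largest class probability and back, with second-order error terms (Lemmas 16 and 17).
- A lower bound for each wrong subset, using Beta marginals and Hoeffding's inequality (Lemma 18), followed by a binomial sum over subsets.

We keep their plan of contrasting low entropy for relevant clients with high entropy for the others, and their use of concavity to isolate the noise. The Jensen comparison replaces the first component and all reasoning about subsets. The two remaining estimates take a few lines each.

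### 2.3 Classical Tools

The bound on the entropy of a mixture is standard; see Melbourne et al. (2018) for refinements. The tail estimate uses the method of Chernoff (1952) and the fact that Shannon entropy dominates the order-two entropy of Rényi (1961). Bounding a concave function on a polytope through its values at possibly infeasible points is a familiar idea in global optimization (Tuy, 1964). We derive the instances we need.

## 3 Notation

Logarithms are natural, and $x\log(a/x)$ is read as $0$ at $x=0$. We write $[K]=\{1,\dots,K\}$. The set of probability vectors in $\mathbb R^K$ is $\Delta^{K-1}$, and its vertices are $\boldsymbol e_1,\dots,\boldsymbol e_K$.

Let $\varphi(x)=x\log(1/x)$. The entropy of $\boldsymbol p\in\Delta^{C-1}$ is $\mathbb H(\boldsymbol p)=\sum_c\varphi(p_c)$. It is concave and takes values in $[0,\log C]$. Since $\log(1/x)$ is decreasing, $\varphi(x+y)\le\varphi(x)+\varphi(y)$ for $x,y\ge0$.

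The target distribution $P$ is a law on $\mathcal X\times[C]$ with $C\ge2$. The server holds independent samples $\boldsymbol X_1,\dots,\boldsymbol X_n$ from the feature marginal $P_{\mathcal X}$, and we abbreviate $P_j=P(\cdot\mid\boldsymbol X_j)$. Client $i\in[K]$ supplies a model $h_i:\mathcal X\to\Delta^{C-1}$.

## 4 Recovery by Sparse Consensus Matching

We first recall the estimator of Sarafraz et al. (2026).

**Definition 1** (FedSCM). For $\boldsymbol\lambda\in\Delta^{K-1}$, let

$$
F(\boldsymbol\lambda)\triangleq\frac1n\sum_{j=1}^n\mathbb H\left(\sum_{i=1}^K\lambda_ih_i(\boldsymbol X_j)\right).
$$

FedSCM with threshold $\gamma$ minimizes $F$ over all $\boldsymbol\lambda\in\Delta^{K-1}$ with $\max_i\lambda_i\le1-\gamma$, and selects the support of the minimizer.

The function $F$ is concave and nonnegative on all of $\Delta^{K-1}$. Its value $F(\boldsymbol e_i)$ is the average prediction entropy of client $i$ alone.

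### 4.1 Guarantees on Client Selection Accuracy

**Dirichlet Noise Model:** The statistical setting is also that of Sarafraz et al. (2026).

**Definition 2** (Model Expertise). Client $i$ has *expertise* $\eta_i\in[0,1]$ if

$$
h_i(\boldsymbol X_j)=\eta_iP_j+(1-\eta_i)Q_{ij},\qquad j\in[n],
$$

where the $Q_{ij}$ are independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors in $\Delta^{C-1}$ and $\alpha>0$.

**Assumption 3** (Low Bayes Error). *There is $b\ge0$ such that $\mathbb H(P(\cdot\mid\boldsymbol X))\le b$ for $P_{\mathcal X}$-almost every $\boldsymbol X$.*

**Main Result:** Fix any numerical cutoff $\tau\in(0,1)$, for example $\tau=0.99$, and define

$$
m\triangleq\frac12\log\frac{C\alpha+1}{\alpha+1},\qquad
A\triangleq1+\frac{2+\log C}{\log(1/\tau)},\qquad
\Phi_{C,\alpha}\triangleq\frac1m,\qquad
\Psi_{C,\alpha}\triangleq\frac mA. \tag{1}
$$

With $\tau$ fixed, these are positive constants depending only on $C$ and $\alpha$.

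**Theorem 4** (Sample Complexity and Recoverability). *Let the clients follow Definition 2 and let Assumption 3 hold. Let $\mathcal I^*\subseteq[K]$ have size $k^*\ge1$. Suppose that $\eta_i\ge1-\delta$ for $i\in\mathcal I^*$ and $\eta_i\le\delta'$ for $i\notin\mathcal I^*$, where $\delta\in[0,1]$ and $\delta'\in[0,1)$. Let $\zeta\in(0,1)$ and $n\ge\Phi_{C,\alpha}\log(K/\zeta)$, and assume*

$$
b+\delta\le\tau,\qquad
\frac{b+\delta}{(1-\delta')^2}\log\frac1{b+\delta}\le\frac{\Psi_{C,\alpha}}{k^{*2}}. \tag{2}
$$

*Put $\varepsilon\triangleq b+\delta\log(eC/\delta)$. Then, with probability at least $1-\zeta$, both of the following hold.*

*(i) For $\gamma=1-1/k^*$, the FedSCM program has a unique minimizer, namely the uniform vector on $\mathcal I^*$. In particular, the selected set is exactly $\mathcal I^*$.*

*(ii) The server can compute this $\gamma$ from $b$, $\delta$ and the observed predictions, because $k^*=|\{i\in[K]:F(\boldsymbol e_i)\le\varepsilon\}|$.*

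*The same conclusions hold if (2) is replaced by the weaker condition*

$$
k^*\varepsilon\le(1-\delta')\,m. \tag{3}
$$

The proof is given in Appendix A. The second inequality in (2) is the separation condition of the original theorem. Appendix A.1 treats the relaxation of Assumption 3 in which a fraction of the samples violate it. Appendix A.2 compares our conditions with the explicit constants in the original proof.

### 4.2 Scope and Limitations

*Remark 5* (The Cutoff Is Necessary). The function $t\log(1/t)$ is small near $t=1$ as well as near $t=0$, and it is negative for $t>1$. The original proof works near $t=0$ (see its Lemma 16). Without a cutoff, the statement fails for every choice of positive constants $\Phi_{C,\alpha}$ and $\Psi_{C,\alpha}$.

To see this, take $C=K=2$, $\mathcal I^*=\{1\}$, $\eta_1=1$ and $\eta_2=\delta'=0$. Let $\mu=\mathbb E\,\mathbb H(Q_{21})<\log2$, and let $P(\cdot\mid\boldsymbol X)$ be a fixed vector of entropy $b\in(\mu,\log2)$. Every $\delta\in[0,1]$ is admissible, and the second inequality in (2) holds once $\delta$ is close enough to $1-b$, on either side. However, $F(\boldsymbol e_1)=b$, while $F(\boldsymbol e_2)\to\mu<b$ almost surely as $n\to\infty$. The only weighting with support $\{1\}$ is $\boldsymbol e_1$, and $\boldsymbol e_2$ is feasible whenever $\boldsymbol e_1$ is. Hence the probability that some $\gamma$ recovers $\mathcal I^*$ tends to zero.

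*Remark 6* (The Role of Consensus). The proof shows that the set counted in (ii) is $\mathcal I^*$ itself. Under the hypotheses of the theorem, individual confidence therefore already identifies the relevant clients. The content of (i) is that the global optimum of the mixture objective makes the same selection.

## 5 Conclusions

Exact recovery by FedSCM follows from concavity and a separate entropy estimate for each client. This gives a short proof with a sample complexity logarithmic in $K$ and no rank hypothesis. By Remark 6, a theoretical advantage of consensus over individual confidence must be sought under other hypotheses, for instance when irrelevant clients are as confident as relevant ones.

## A Proofs for Client Selection Accuracy

*Proof of Theorem 4.* Write $k=k^*$, and let $\boldsymbol u$ be the uniform probability vector on $\mathcal I^*$. Stage I shows that $F\le\varepsilon$ on mixtures of relevant clients. Stage II shows that, with high probability, $F(\boldsymbol e_i)>k\varepsilon$ for every irrelevant client. Stage III deduces that $\boldsymbol u$ is the unique minimizer.

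We first check that (2) implies (3). Let $t=b+\delta\le\tau$. Since $x\log(eC/x)$ increases on $[0,1]$,

$$
\varepsilon\le t+t\log\frac{eC}t=\varphi(t)+(2+\log C)\,t\le A\varphi(t)\le\frac{(1-\delta')^2m}{k^2}\le\frac{(1-\delta')\,m}{k}. \tag{4}
$$

From here on we use (3) in place of (2).

**Stage I:** Let $\boldsymbol\lambda\in\Delta^{K-1}$ be supported on $\mathcal I^*$. Each relevant client puts weight at least $1-\delta$ on $P_j$, so $\sum_i\lambda_ih_i(\boldsymbol X_j)=(1-\delta)P_j+\delta R_j$ for some $R_j\in\Delta^{C-1}$. Subadditivity of $\varphi$ in each coordinate gives

$$
\mathbb H\big((1-\delta)P_j+\delta R_j\big)\le(1-\delta)\mathbb H(P_j)+\delta\,\mathbb H(R_j)+\varphi(1-\delta)+\varphi(\delta).
$$

Since $\varphi(1-\delta)\le\delta$, the right side is almost surely at most $b+\delta\log C+\delta+\varphi(\delta)=\varepsilon$. Averaging over $j$,

$$
F(\boldsymbol\lambda)\le\varepsilon\quad\text{for every }\boldsymbol\lambda\text{ supported on }\mathcal I^*. \tag{5}
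$$

**Stage II:** Let $Q=(q_1,\dots,q_C)\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, so that $\mathbb E\,q_c^2=\frac{\alpha+1}{C(C\alpha+1)}$. By the weighted AM–GM inequality,

$$
\mathbb E\,e^{-\mathbb H(Q)}=\mathbb E\prod_cq_c^{q_c}\le\mathbb E\sum_cq_c^2=\frac{\alpha+1}{C\alpha+1}=e^{-2m}.
$$

Put $S_i=\sum_j\mathbb H(Q_{ij})$. Markov's inequality and independence give

$$
\mathbb P(S_i\le nm)\le e^{nm}\,\mathbb E\,e^{-S_i}\le e^{-nm}\le\zeta/K.
$$

Thus, with probability at least $1-\zeta$, we have $S_i>nm$ for all $i\notin\mathcal I^*$. For these clients, concavity and nonnegativity of entropy give $\mathbb H(h_i(\boldsymbol X_j))\ge(1-\delta')\mathbb H(Q_{ij})$. On this event, by (3),

$$
F(\boldsymbol e_i)>(1-\delta')\,m\ge k\varepsilon\quad\text{for every }i\notin\mathcal I^*. \tag{6}
$$

Together, (5) and (6) show that $\{i:F(\boldsymbol e_i)\le\varepsilon\}=\mathcal I^*$, which proves (ii).

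**Stage III:** Take $\gamma=1-1/k$. The cap is then $1/k$, and $\boldsymbol u$ is feasible. Let $\boldsymbol\lambda\ne\boldsymbol u$ be feasible, and set

$$
\rho\triangleq\sum_{i\notin\mathcal I^*}\lambda_i=\sum_{i\in\mathcal I^*}\left(\frac1k-\lambda_i\right).
$$

The terms of the last sum are nonnegative, and they do not all vanish. Hence $\rho>0$, and $\lambda_i\ge1/k-\rho$ for each $i\in\mathcal I^*$. With $\theta=\max\{1-k\rho,0\}$, the identity

$$
\boldsymbol\lambda=\theta\boldsymbol u+\sum_{i\in\mathcal I^*}\left(\lambda_i-\frac\theta k\right)\boldsymbol e_i+\sum_{i\notin\mathcal I^*}\lambda_i\boldsymbol e_i
$$

therefore has nonnegative coefficients that sum to one. Apply Jensen's inequality to $F$ and discard the middle sum, using $F\ge0$. By (6) and then (5),

$$
F(\boldsymbol\lambda)\ge\theta F(\boldsymbol u)+\sum_{i\notin\mathcal I^*}\lambda_iF(\boldsymbol e_i)>(1-k\rho)F(\boldsymbol u)+k\rho\,\varepsilon\ge F(\boldsymbol u).
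$$

This proves (i). $\square$

The next two subsections are complements and are not used in the proof.

### A.1 Relaxing Assumption 3

Sarafraz et al. (2026, Appendix B.1) also allow a fraction $\varrho$ of the samples to violate $\mathbb H(P_j)\le b$. Their separation condition then becomes

$$
(1-\varrho)\varphi(b+\delta)+\varrho\log C\le(1-\delta')^2\,\Psi_{C,\alpha}/k^{*2}. \tag{7}
$$

Each exceptional sample has mixture entropy at most $\log C$, so (5) holds with $\varepsilon_\varrho=(1-\varrho)\varepsilon+\varrho\log C$ in place of $\varepsilon$. For $b+\delta\le\tau$, we have $\varepsilon\le A\varphi(b+\delta)$ as in (4). Since $A\ge1$, condition (7) gives $k^*\varepsilon_\varrho\le(1-\delta')m$. Stages II and III are unchanged, so the conclusions of Theorem 4 hold with threshold $\varepsilon_\varrho$ in (ii).

### A.2 Comparison with the Original Constants

Let $t=b+\delta$ and $\mu=\mathbb E\,\mathbb H(Q)$. The original proof, in its equation (22) and its definition of $n_{\min}$, arrives at the explicit conditions

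$$
4\varphi(t)\log C<\mu\left(\frac{1-\delta'}{k^*+1}\right)^2,\qquad
n\ge\frac{8C^2}{\mu^2}\log\frac{2eK}\zeta. \tag{8}
$$

We check that, in the small-error regime $t\le1/e$, these imply both (3) and our sample size condition.

Let $\psi_0$ be the digamma function. The mean entropy of a symmetric Dirichlet vector is $\mu=\psi_0(C\alpha+1)-\psi_0(\alpha+1)$ (Wolpert & Wolf, 1995; Nemenman et al., 2001, equation (8)). For $x\ge1$,

$$
\psi_0'(x)=\sum_{\ell\ge0}(x+\ell)^{-2}\le x^{-2}+x^{-1}\le 2/x,
$$

and integrating from $\alpha+1$ to $C\alpha+1$ gives $\mu\le4m$.

Since $\varphi$ increases on $[0,1/e]$, $t\le\varphi(t)$, and $2\le3\log C$,

$$
\varepsilon\le t\log(eC)+\varphi(t)\le(2+\log C)\varphi(t)\le4\varphi(t)\log C.
$$

The first inequality in (8) and $k^*/(k^*+1)^2\le1/4$ now give $k^*\varepsilon\le(1-\delta')\mu/4\le(1-\delta')m$, which is (3). Finally, $\mu\le\log C$ gives $8C^2/\mu^2\ge4/\mu\ge1/m$, so the second inequality in (8) implies $n\ge\Phi_{C,\alpha}\log(K/\zeta)$.
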